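# Sharp Efficiency Limits of Sparse Sliding-Window Sampling for Streaming Gaussian Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leverage score sampling (LSS) keeps a fraction $q$ of a streaming vector autoregression (VAR) and applies least squares to it, which extracts information of order $q\log(1/q)$ per unit time. We ask how much information a sampled stream contains when the selection times may also be used. For a fixed stable Gaussian VAR($p$) in $K$ dimensions, we consider all regular estimators and all time-invariant rules that select a window of $L>p$ observations on the basis of that window. As the stream length and then $\ell=\log(1/(qL))$ tend to infinity, we determine the best attainable covariance matrices up to a factor $1+o(1)$, uniformly in $L$. The optimal information has order $q\ell(\ell+L)$, so it is of order $q\log^2(1/q)$ already for the window that LSS stores. It is attained by a rule tuned to the parameter, as in locally optimal design, and by an estimator that uses only *counts* of selections. For $1\ll L\ll\ell$ the optimal rule is a bank of sinusoidal filters. On the unchanged LSS sample, a simple correction asymptotically divides the excess prediction error by $p$. If each node must trigger from its own coordinate, a factor $\ell$ is lost in at least $K(K-1)/2$ parameter directions.

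## 1 INTRODUCTION

The LSS method of Xie, Wang, Bai, Ma and Zhong [19] selects time $t$ when the lagged observations have a large Mahalanobis norm. It then treats the selected rows as a regression sample. In an autoregression, however, the covariates are earlier responses. How often they are selected, and in which directions, depends on the parameter, and least squares ignores this dependence.

This raises two questions. How much information is there in the whole record of a sampler, including its silences? Which sampler produces the most informative record?

**Challenges:** The record has no tractable likelihood, since each gap says that many overlapping windows were all rejected. Selections may also cluster. A bound over all rules cannot assume that the selected windows are nearly independent.

**Prior Work:** LSS was shown to improve on Bernoulli sampling in [19]. Xie, Bai and Ma [17] proved that it is D-optimal for elliptical covariates, among covariate-based rules followed by least squares. This is the strongest optimality theorem for the problem that we know of. Related covariate-based designs appear in [11, 15], and another least-squares sampler for autoregressions in [18].

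For independent data, selection based on the response is studied in [2, 5, 14]. That silence carries information is familiar from event-based filtering [16], and rare extreme observations are used for distributed estimation in [6]. Triggers that remember the whole past can be fully efficient at a vanishing rate [4], so a meaningful limit must account for memory.

Closest in method is the work of Barnes, Han and Özgür [1]. They bound the Fisher information in a $k$-bit quantization of an independent observation through the tails of the score, obtaining $O(k)$ for sub-Gaussian and $O(k^2)$ for sub-exponential tails. The two terms in $\ell(\ell+L)$ have the same origin. We also use the idea that rejection sampling reaches a target law at a cost governed by relative entropy [7].

**Paper Contributions:** All results concern a fixed stable Gaussian VAR in the sparse limit $qL\to0$.

1. We find the matrix-valued efficiency frontier over all window rules and regular estimators, with sharp constants, for every window length (Theorem 5.1). It exceeds the D-optimal benchmark of [17] by an unbounded factor in every direction.
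2. We identify the frontier for short and long windows. In the regime $1\ll L\ll\ell$, a scalar AR($p$) needs only $p+1$ filter frequencies (Corollary 5.2).
3. We show that, for $p\ge2$, least squares is inefficient on the LSS sample itself, by an unbounded factor in $K^2(p-1)$ of its $K^2p$ directions (Theorem 5.3).
4. We show that decentralized triggering cannot reach the frontier when $K\ge2$ (Theorem 5.4).

## 2 BACKGROUND

### 2.1 Notation

Primes denote transposes, $\preceq$ is the Loewner order, $|\cdot|$ is the Euclidean norm and $\|Y\|_k$ is the $L^k$ norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Expectations and derivatives are taken at a fixed parameter $\theta_0$ unless indicated. Constants $c,C>0$ depend only on $\theta_0$, $K$ and $p$. Terms $o(1)$ refer to $\ell\to\infty$.

### 2.2 Vector Autoregressive Model

Let $y_t\in\mathbb R^K$ be the stationary solution of the stable model
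$$y_t=B'x_t+e_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad e_t\overset{iid}{\sim}N(0,\Psi),\quad\Psi\succ0 .$$
Put $m=Kp$ and $\Gamma=\mathbb E x_tx_t'$. The parameter $\theta=(B,\Psi)$ has dimension $d=K^2p+K(K+1)/2$. The spectral density $f(\omega)=\sum_k\mathrm{Cov}(y_k,y_0)e^{-ik\omega}$ satisfies $cI\preceq f\preceq CI$.

Let $\eta_t\in\mathbb R^d$ be the conditional score of $y_t$ given $x_t$, and let $\mathcal I=\mathbb E\eta_t\eta_t'\succ0$.

For $L\ge p+1$, let $z_t=(y_{t-L+1}',\dots,y_t')'$ be the window at time $t$, with covariance $\Sigma$ and score $\sigma_t$. Put $\xi_t=\Sigma^{-1/2}z_t$. Writing a dot for the derivative in a unit direction $h\in\mathbb R^d$,
$$h'\sigma_t=\tfrac12(\xi_t'A_h\xi_t-\mathrm{tr}A_h),\qquad A_h=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}.\tag{1}$$

### 2.3 Window Samplers and Leverage Scores

A *sampler* is a measurable function $s:\mathbb R^{KL}\to[0,1]$. Time $t$ is selected when $\delta_t=1\{U_t\le s(z_t)\}$ equals one, where the $U_t$ are independent uniform variables. The *rate* is $q=\mathbb Es(z_t)$, and the *record* is $(\delta_t,\delta_tz_t,\delta_tU_t)_{1\le t\le T}$. We write
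$$\ell=\log\frac1{qL},\qquad \kappa^2=\ell(\ell+L).$$

An estimator based on the record is *regular with covariance $V$* if, for every $h\in\mathbb R^d$,
$$\sqrt T(\hat\theta-\theta_0-h/\sqrt T)\xrightarrow{d}N(0,V)\quad\text{under }\theta_0+h/\sqrt T .$$
The sampler may be tuned to $\theta_0$, as the optimal rule of [17] is tuned to $\Gamma$. Regularity prevents the estimator from simply reporting $\theta_0$.

LSS is the case $L=p+1$, $s=1\{x_t'\Gamma^{-1}x_t>r^2\}$. By [19], its least squares estimator $\hat B$ has covariance
$$V_{LS}=\frac{\Psi\otimes\Gamma^{-1}}{q\gamma},\qquad \gamma=\frac{\mathbb E[\chi_m^2\mid\chi_m^2>r^2]}{m}\sim\frac{2\ell}{m}.\tag{2}$$

## 3 ESTIMATION FROM SELECTION FREQUENCIES

### 3.1 Correcting Least Squares on the LSS Sample

Put $\zeta_t=\Gamma^{-1/2}x_t$, using the matrix $\Gamma$ of the LSS rule. The mean of $\delta_t\zeta_t\zeta_t'/|\zeta_t|^2$ depends only on the true covariance of $x_t$. Let $\hat\Gamma$ be the local solution obtained by equating this mean to its time average.

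Let $\Pi=[I_{m-K}\ \ 0]$, and let $b(\Gamma)$ consist of the last $m-K$ rows of the first $K$ columns of $\Gamma$. The first $p-1$ Yule–Walker equations read $\Pi\Gamma B=b(\Gamma)$. We impose them on $\hat B$:
$$\tilde B=\hat B+\Pi'(\Pi\hat\Gamma\Pi')^{-1}\{b(\hat\Gamma)-\Pi\hat\Gamma\hat B\}.\tag{3}$$

### 3.2 Decoy Sampling

The optimal sampler looks for windows that seem to come from another distribution. For a $KL\times KL$ matrix $S\succ0$, define $D(S)$ and $v(S)\in\mathbb R^d$ by
$$D(S)=\tfrac12\{\mathrm{tr}(S-I)-\log\det S\},\qquad h'v(S)=\tfrac12\mathrm{tr}\{A_h(S-I)\}.$$
These are the relative entropy and the mean score when $\xi_t\sim N(0,S)$. We call $S$ a *decoy* if $D(S)\le\ell$, and put
$$\mathcal V=\{v(S):D(S)\le\ell\},\qquad \mathcal M=\mathrm{conv}\{vv':v\in\mathcal V\}.\tag{4}$$

Fix a decoy $S$ and a small $\varepsilon>0$. Let $(\lambda_k,u_k)$ be the eigenpairs of $(1-\varepsilon)S+\varepsilon I$. Let $Q$ be the law under which the coordinates $u_k'\xi$ are independent, with distribution

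- $N(0,\lambda_k)$, if $\lambda_k\le\sqrt\ell$;
- $\frac12N(\mu_k,1)+\frac12N(-\mu_k,1)$ with $\mu_k^2=\lambda_k-1$, otherwise.

With $Z=dQ/dN(0,I)$, define
$$g_S=\frac{Z\,1\{\log Z\le(1-\varepsilon/2)\ell\}}{Q\{\log Z\le(1-\varepsilon/2)\ell\}} .$$

**Algorithm 1 (Decoy sampling).** The inputs are decoys $S_i$ and probability weights $\pi_i$.

1. Put $s_i(z)=q\pi_i\,g_{S_i}(\Sigma^{-1/2}z)$ and $\tilde v_i=\mathbb E[g_{S_i}(\xi_t)\sigma_t]$.
2. At time $t$, use $U_t$ to emit at most one label, choosing label $i$ with probability $s_i(z_t)$.
3. Keep only the count $n_i$ of each label.
4. Return the solution near $\theta_0$ of $\sum_i\tilde v_i\{n_i/T-\mathbb E_\theta s_i(z_t)\}=0$.

The sampler is $s=\sum_is_i$, and its rate is $q$. We prove below that $s\le1$ for large $\ell$.

## 4 DECENTRALIZED TRIGGERING

In the network of [19], node $j$ observes coordinate $j$ and assembles the lag vector before evaluating its leverage. To save communication, a node would have to decide from its own window $z_t^{(j)}$.

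Call a sampler *decentralized* if there are functions $s_j(z_t^{(j)})\in[0,1]$ with
$$\max_js_j\le s\le\sum_js_j .$$
This covers the scheme in which any node may raise an alarm, after which all nodes send their windows.

## 5 THEORETICAL JUSTIFICATION

All statements concern the model of Section 2.2. The proofs are in the Supplementary Material.

**Theorem 5.1.** *For each $\varepsilon\in(0,1)$ there is $\ell_0=\ell_0(\varepsilon,\theta_0)$ such that the following hold for all $L\ge p+1$ and $q>0$ with $\ell\ge\ell_0$.*

*(a) For every sampler of window $L$ and rate $q$, and every regular estimator based on its record, there is a positive definite $M\in\mathcal M$ with $V\succeq(1-\varepsilon)(qM)^{-1}$.*

*(b) For every positive definite $M\in\mathcal M$, Algorithm 1 with at most $d(d+1)/2+1$ labels gives a regular estimator with $V\preceq(1+\varepsilon)(qM)^{-1}$.*

*(c) Every $M\in\mathcal M$ satisfies $M\preceq C\kappa^2I$, and some $M_0\in\mathcal M$ satisfies $M_0\succeq c\kappa^2I$.*

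The optimal sampling problem therefore reduces to a classical design problem with design space $\mathcal V$. To first order, nothing is lost by discarding the selected values and keeping only the counts.

To describe $\mathcal V$, define for $\omega\in[0,\pi]$ and $a\in\mathbb C^K\setminus\{0\}$
$$v(\omega,a)=\nabla_\theta\log\{a^*f(\omega)a\}.$$

**Corollary 5.2.** *Let $\ell\to\infty$, and measure distances between sets in the Hausdorff metric.*

*(a) If $L/\ell\to0$, the distance from $\mathcal V/\ell$ to the convex hull of $0$ and the vectors $\nabla_\theta\log(w'\Sigma w)$, $w\ne0$, tends to zero.*

*(b) If also $L\to\infty$, every limit point of $V^{-1}/(q\ell^2)$ is dominated by*
$$M_\mu=\int v(\omega,a)v(\omega,a)'\,d\mu$$
*for some finitely supported probability measure $\mu$. Each positive definite $M_\mu$ is attained in the limit by a sampler that depends on the window only through the filters $\sum_{k=1}^L\mathrm{Re}(ae^{i\omega k})'y_{t-L+k}$. If $K=1$, then $p+1$ frequencies suffice.*

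*(c) If $L/\ell\to\infty$, then $\mathcal M/(2L\ell)\to\{M\succeq0:\mathrm{tr}(\mathcal I^{-1}M)\le1\}$. In particular, the D-optimal information is asymptotic to $2qL\ell\,\mathcal I/d$.*

We now return to the window used by LSS. Write $V_B$ for the covariance of the estimator of $\mathrm{vec}\,B$.

**Theorem 5.3.** *Let $L=p+1$ and $q\to0$.*

*(a) For the estimator (3), the matrix $V_{LS}^{-1/2}V_BV_{LS}^{-1/2}$ has $K^2$ eigenvalues tending to one, and its other $K^2(p-1)$ eigenvalues are $O(1/\ell)$. Hence the excess prediction error $\mathrm{tr}\{(\Psi^{-1}\otimes\Gamma)V_B\}$ is $(1+o(1))/p$ times that of least squares.*

*(b) If $s$ depends only on $x_t$, then for every regular estimator of $\theta$, at least $K^2$ eigenvalues of $V_B$ are at least $c/(q\ell)$.*

*(c) If the rule thresholds $z_t'\Sigma^{-1}z_t$ instead, some regular estimator has $V\preceq CI/(q\ell^2)$.*

So including the response in the leverage score already gives the optimal order. Part (b) matches (a) in order, but we do not determine its sharp constant.

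**Theorem 5.4.** *There is a subspace of $\mathbb R^d$, of dimension at least $K(K-1)/2$, with the following property. For all large $\ell$, every regular estimator based on a decentralized sampler satisfies*
$$h'V^{-1}h\le Cq(L+\ell)|h|^2$$
*for all $h$ in this subspace.*

This is smaller than the centralized order $q\kappa^2$ by the factor $\ell$.

**Remark 1.** The gains rely on the Gaussian tails being correctly specified, whereas least squares stays consistent without that assumption. The limits are approached in powers of $1/\ell$, and hence slowly. We make no claim about computing cost or about the pilot size needed for tuning.

## 6 AN EXAMPLE

Consider a scalar AR(1) with coefficient $\phi$ and unknown noise variance $\psi$.

In Corollary 5.2(a) and (b), every design vector has the form $(u,1/\psi)$. The information for $\phi$ is therefore $q\ell^2$ times the variance of $u$ under the design. This is largest when the two extreme values of $u$ get equal weight.

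- For $L=2$, the extremes come from the filters $y_t\pm y_{t-1}$ and equal $\pm1/(1\mp\phi)$.
- For long windows, $u=2(\cos\omega-\phi)/(1-2\phi\cos\omega+\phi^2)$. The extremes come from $\omega=0,\pi$ and equal $\pm2/(1\mp\phi)$.

Together with (2) and Corollary 5.2(c), this gives the following leading terms.

| Method | Asymptotic variance of $\sqrt T(\hat\phi-\phi)$ |
|---|---|
| Bernoulli sampling, least squares | $(1-\phi^2)/q$ |
| LSS, least squares | $(1-\phi^2)/(2q\ell)$ |
| Optimum, $L=2$ | $(1-\phi^2)^2/(q\ell^2)$ |
| Optimum, $1\ll L\ll\ell$ | $(1-\phi^2)^2/(4q\ell^2)$ |
| Optimum, $L\gg\ell$ | $(1-\phi^2)/(2qL\ell)$ |

The optimum for $L=2$ uses just two counts, one for unusually large sums of neighbouring observations and one for unusually large differences.

## 7 CONCLUSION

For a sparsely sampled Gaussian VAR, the frequencies of suitably chosen rare events are asymptotically as informative as the full record of any window sampler. They exceed least squares on high-leverage rows by a factor of order at least $\log(1/(qL))$. The exact frontier under decentralized triggering remains open, as does the frontier when the noise distribution is unknown.

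## SUPPLEMENTARY MATERIAL

Throughout, $h$ is a unit vector and $\ell$ is large. Note that $\log(1/q)\le L+\ell$.

### A Gaussian Preliminaries

Let $\sigma_J$ be the score of $(y_t)_{t\in J}$. Then $\mathbb E[\sigma_{J_2}\mid y_{J_1}]=\sigma_{J_1}$ for $J_1\subset J_2$. The Markov property gives
$$\sigma_{[a-p,b]}=\sigma_{[a-p,a-1]}+\sum_{t=a}^b\eta_t,\tag{5}$$
and the $\eta_t$ are martingale differences. Since $f$ is bounded below and $\dot f$ is bounded, (1) and (5) give
$$\|A_h\|\le C,\qquad cL\le\tfrac12\|A_h\|_F^2=L\,h'\mathcal Ih+O(1).\tag{6}$$

We use six facts.

**(G1) Mixing.** Square-integrable functions of $(y_t,U_t)$ on two sets of times at distance at least $g$ have correlation at most $\rho(g):=Ce^{-cg}$ in absolute value.

For linear functions of $y$, this follows from exponential decay of the autocovariances and $f\succeq cI$. For Gaussian families, the maximal correlation equals the maximal linear correlation [9]. The $U_t$ can be written as functions of independent Gaussian variables.

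**(G2) Quadratic forms.** Let $Y$ be $h'\sigma_J$ or $\sum_{t\in J}h'\eta_t$, where $J$ is an interval of length $n$. Then $Y$ is a centred quadratic form in a standard Gaussian vector, with a matrix $G$ of norm at most $C$ and rank at most $Cn$. The Hanson–Wright inequality [12] gives
$$\|Y\|_k\le C(\sqrt{nk}+k),\qquad k\ge2.$$
If $\zeta$ is the whitened version of any finite subvector of the process, then
$$\mathrm{Var}(Y\mid\zeta)\le C(n+|\zeta|^2).$$
Indeed, conditioning a standard Gaussian $\xi$ on a projection $P\xi$ leaves the variance $2\|P^\perp GP^\perp\|_F^2+4|P^\perp GP\xi|^2$.

**(G3) Size of a selected window.** Let $\zeta$ be standard Gaussian of dimension at most $KL$, and let $s(\zeta)\in[0,1]$ have mean at most $q$. Then
$$\mathbb E[s|\zeta|^2]\le Cq(L+\ell).$$
This is Jensen's inequality for $e^{|\zeta|^2/4}$ under the law weighted by $s$.

**(G4) Maximal inequality.** For $k\ge2$,
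$$\Big\|\max_{0\le t<w}|\sigma_t-\sigma_0|\Big\|_k\le C(\sqrt{wk}+k).$$
By (5), $\sigma_t-\sigma_0$ consists of two martingale sums of length $t$ and two scores of $p$ observations. Doob's inequality and (G2) handle the sums. A maximum of $w$ such scores has norm at most $C(k+\log w)$.

**(G5) Rare events.** If $\mathbb P(F)\le\alpha$ and $\alpha\ge e^{-2\ell}$, Hölder's inequality gives $\mathbb E[1_FY^2]\le e^4\alpha\|Y\|_\ell^2$.

**(G6) Moment estimators.** The full model is locally asymptotically normal, with central sequence $\Delta_T=T^{-1/2}\sum_{t=1}^T\eta_t$. Stationary, geometrically mixing sequences with all moments satisfy the central limit theorem [8].

Suppose $Y_t$ is a function of $(z_t,U_t)$ of polynomial growth, with long-run covariance $\Xi$. The limiting covariance of $T^{-1/2}\sum Y_t$ with $\Delta_T$ is the derivative $G$ of $\mathbb E_\theta Y_t$. If $G$ is invertible, Le Cam's third lemma and the delta method [13] show that the local moment estimator is regular, with covariance $G^{-1}\Xi G'^{-1}$.

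**Lemma A.1.** *The set $\mathcal V$ is compact and convex, contains $0$, and lies in a ball of radius $C\kappa$. Theorem 5.1(c) holds. With $\beta(h)=\max_{v\in\mathcal V}h'v$,*
$$\mathbb P\{h'\sigma_0>(1+\varepsilon)\beta(h)\}\le e^{-(1+\varepsilon)\ell}.\tag{7}$$

*Proof.* The function $D$ is convex with compact sublevel sets, and $v$ is affine with $v(I)=0$.

Put $D_k=(\lambda_k-1-\log\lambda_k)/2$ for the eigenvalues $\lambda_k$ of $S$. From $2D_k=\int_1^{\lambda_k}(u-1)u^{-1}du$ we get
$$(\lambda_k-1)^2\le4\max(1,\lambda_k)D_k,\qquad|\lambda_k-1|\le C(\sqrt{D_k}+D_k).\tag{8}$$
Hence $|v(S)|\le C(\sqrt{L\ell}+\ell)\le C\kappa$ for every decoy.

For each $h$ there is a decoy with $|h'v(S)|\ge c\kappa$. If $\ell\le L$, take $S=I+c\sqrt{\ell/L}\,A_h$ and use (6). Otherwise take $S=I+2\ell uu'$, where $u$ is a unit vector with $|u'A_hu|=\|A_h\|\ge c$.

We can therefore choose $v_1,\dots,v_d\in\mathcal V$, each at distance at least $c\kappa$ from the span of its predecessors. Their determinant is at least $(c\kappa)^d$ in absolute value, and their norms are at most $C\kappa$. So $M_0=d^{-1}\sum v_iv_i'\succeq c\kappa^2I$.

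For $t>0$ with $I-tA_h\succ0$, direct calculation gives
$$\Lambda(t):=\log\mathbb Ee^{th'\sigma_0}=\max_S\{t\,h'v(S)-D(S)\},$$
with the maximum at $S_t=(I-tA_h)^{-1}$. Over this range of $t$, $D(S_t)$ increases continuously from $0$ to $\infty$. At the value with $D(S_t)=\ell$,
$$\beta(h)=h'v(S_t)=(\ell+\Lambda(t))/t.\tag{9}$$
Markov's inequality and $\Lambda\ge0$ give (7). ∎

### B Localizing the Information

Take $N=\lceil C_0(L+\ell)\rceil$, with $C_0\ge2$ so large that $\rho(N-L)\le q$. Then
$$e^{-\ell}\le qN\le C\ell e^{-\ell},\qquad q\kappa^2\le1.$$
By (G2) and (G4), the maximum $\sigma^*$ of $|\sigma_t|$ over any $4N$ consecutive times satisfies $\|\sigma^*\|_\ell\le C\kappa$.

Divide time into blocks of length $N$. Let $a_j$ indicate that block $j$ contains a selection, and let $\tau_j$ be its first selection. Put
$$b_j=a_j(1-a_{j-1}),\qquad X_j=b_j\sigma_{\tau_j}.$$

**Proposition B.1.** *For every sampler and regular estimator, $V$ is nonsingular and*
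$$(h'V^{-1}h)^{1/2}\le\{\mathbb E(h'X_0)^2/N\}^{1/2}+C\sqrt{qN}.\tag{10}$$
*Moreover, $\mathbb E(h'X_0)^2/N\le\mathbb E[\delta_0(h'\sigma_0)^2]$.*

*Proof.* The last claim follows by summing over the possible values of $\tau_0$. We prove (10) in four steps.

*Step 1: the information inequality.* This step is standard; compare [10]. Let $\mathcal O$ be the $\sigma$-field of the record over all $t\in\mathbb Z$, and let
$$J=\limsup_{n\to\infty}\|\mathbb E[h'\Delta_{nN}\mid\mathcal O]\|_2^2 .$$
Along a subsequence of $T=nN$, the pair $(\sqrt T(\hat\theta-\theta_0),\Delta_T)$ converges in law to some $(W,\Delta)$. For smooth bounded $G$ with bounded gradient, regularity and Le Cam's third lemma give
$$\mathbb E\big[G(W)e^{uh'\Delta-u^2h'\mathcal Ih/2}\big]=\mathbb EG(W+uh).$$
Differentiate at $u=0$. Since $\hat\theta$ is $\mathcal O$-measurable, Cauchy–Schwarz before passing to the limit gives
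$$|\mathbb E\,h'\nabla G(W)|=|\mathbb E[G(W)h'\Delta]|\le\|G(W)\|_2\sqrt J .$$
Approximating $G(w)=a'w$ yields $(a'h)^2\le(a'Va)J$ for all $a$. Thus $V\succ0$ and $h'V^{-1}h\le J$.

*Step 2: silent stretches.* Let $H_k$ be the sum of $h'\eta_t$ over block $k$. Let $F_k\in\mathcal O$ be the event that blocks $k-2,\dots,k+2$ contain no selection. Let $\mathcal G_k$ be generated by $(y_t,U_t)$ outside blocks $k-1,k,k+1$. Define
$$R_k^{(1)}=1_{F_k}\,\frac{\mathbb E[H_k1_{F_k}\mid\mathcal G_k]}{\mathbb P(F_k\mid\mathcal G_k)}.$$

On $F_k$, every $\mathcal O$-measurable variable agrees with a $\mathcal G_k$-measurable one, because no selected window meets the three omitted blocks. Hence $\mathbb E[H_k1_{F_k}\mid\mathcal O]=\mathbb E[R_k^{(1)}\mid\mathcal O]$, and
$$J\le\limsup_{n\to\infty}\frac1{nN}\mathrm{Var}\sum_{k=1}^n\big(R_k^{(1)}+H_k1_{F_k^c}\big).\tag{11}$$
By the Markov property, $R_k^{(1)}$ is a function of blocks $k-3,\dots,k+2$.

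Put $\pi=\mathbb P(F_k^c\mid\mathcal G_k)$, so that $\mathbb E\pi\le5qN$. Write
$$\mathbb E[H_k1_{F_k}\mid\mathcal G_k]=(1-\pi)\mathbb E[H_k\mid\mathcal G_k]+\mathrm{Cov}(H_k,1_{F_k}\mid\mathcal G_k).$$
The squared covariance is at most $\pi(1-\pi)\mathbb E[H_k^2\mid\mathcal G_k]$. Applying (G1) to $H_k$ and $H_k^2$ gives
$$\begin{aligned}\mathbb E(R_k^{(1)})^2&\le2\|\mathbb E[H_k\mid\mathcal G_k]\|_2^2+2\mathbb E\{\pi\,\mathbb E[H_k^2\mid\mathcal G_k]\}\\&\le Cq^2N+10qN\,\mathbb EH_k^2+2q\|H_k\|_4^2\le CqN^2 .\end{aligned}$$

*Step 3: neighbourhoods of selections.* Windows ending in nonadjacent blocks are at distance at least $N-L$. By (G1), both are selected with probability at most $2q^2$. Hence
$$\mathbb Ea_ia_j\le2q^2N^2\qquad(|i-j|\ge2).\tag{12}$$

Unless two nonadjacent blocks among $k-4,\dots,k+2$ both contain selections,
$$1_{F_k^c}=\sum_{|j-k|\le2}b_j+b_{k-3}a_{k-2}.$$
Let $R_k^{(2)}$ be $H_k$ times the difference of the two sides. By (12) and Cauchy–Schwarz, $\mathbb E(R_k^{(2)})^2\le CqN\|H_k\|_4^2\le CqN^2$.

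Regrouping by $j$, the sum in (11) equals
$$\sum_{j=1}^n\big(h'X_j+R_j^{(1)}+R_j^{(2)}+R_j^{(3)}\big),$$
up to boundary terms that stay bounded in $L^2$ as $n\to\infty$. Here
$$R_j^{(3)}=b_j(\bar H_j-h'\sigma_{\tau_j})+b_ja_{j+1}H_{j+3},\qquad\bar H_j=H_{j-2}+\dots+H_{j+2}.$$
Summing over the possible values of $\tau_j$,
$$\mathbb E(R_j^{(3)})^2\le2\sum_{t\in\text{block }j}\mathbb E\big[\delta_t\{(\bar H_j-h'\sigma_t)^2+H_{j+3}^2\}\big].$$

Condition on $z_t$. By (G2), both variables have conditional variance at most $C(N+|\xi_t|^2)$. The conditional mean of $H_{j+3}$ is zero.

Let $a$ be the first time of block $j-2$. By (5), the conditional mean of $\bar H_j-h'\sigma_t$ is $-\mathbb E[h'\sigma_{[a-p,a-1]}\mid z_t]$. By (G1), this has $L^2$ norm at most $Cq$. Now (G3) bounds each summand by $CqN$, so $\mathbb E(R_j^{(3)})^2\le CqN^2$.

*Step 4: summation.* Each sequence $R_j^{(i)}$ is stationary and depends on a bounded number of blocks around $j$. By (G1), its partial sum has variance at most $CnqN^2$.

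For $h'X_j$, which depends on blocks $j-2,j-1,j$, we treat the covariances by lag.

- At lag 1 the covariance is nonpositive, since $b_jb_{j+1}=0$.
- At lags 2 and 3 it is at most $Cq^2N^2\kappa^2\le CqN^2$, by (12) and (G5).
- The remaining lags contribute at most $Cq\,\mathbb E|X_0|^2\le Cq^2N\kappa^2\le CqN^2$, by (G1) and (G5).

So $\mathrm{Var}\sum_{j\le n}h'X_j\le n\{\mathbb E(h'X_0)^2+CqN^2\}$. The triangle inequality in (11) gives (10). ∎

### C Proof of Theorem 5.1

Part (c) is in Lemma A.1. It suffices to prove (a) and (b) for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$.

**Part (a).** Let $v^*$ be the point of $\mathcal V$ nearest to $X_0$. It vanishes when $b_0=0$, and $\mathbb Eb_0\le qN$. Therefore
$$M_1=\mathbb E[v^*v^{*\prime}]/(qN)\in\mathcal M .$$
We claim that
$$\mathbb E|X_0-v^*|^2\le C\varepsilon^2qN\kappa^2.\tag{13}$$

Divide block 0 into at most $C\ell^2$ runs of at most $w=\lceil L/\ell^2\rceil$ consecutive times. Call the first time of each run a grid point. Let $Y$ be the largest distance between $\sigma_t$ and the score at the grid point of its run.

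If $w=1$, then $Y=0$. Otherwise $L>\ell^2$, and (G4) gives
$$\|Y\|_\ell\le(C\ell^2)^{1/\ell}\,C(\sqrt{w\ell}+\ell)\le C\sqrt L .$$
In either case, (G5) gives $\mathbb E[b_0Y^2]\le CqN\kappa^2/\ell$.

Fix an $\varepsilon$-net of the unit sphere. Suppose $h'\sigma\le(1+\varepsilon)\beta(h)$ for all $h$ in the net. Then $|\sigma|\le C\kappa$. Since $\beta$ is $C\kappa$-Lipschitz,
$$\mathrm{dist}(\sigma,\mathcal V)=\max_{|h|=1}(h'\sigma-\beta(h))_+\le C\varepsilon\kappa .$$
By (7), the probability that this supposition fails at some grid point is at most $C_\varepsilon\ell^2e^{-(1+\varepsilon)\ell}=o(qN)$. On that event, bound the distance by $\sigma^*$ and use (G5). This proves (13).

Since $N\le C\kappa^2/\ell$, (10) and (13) give
$$(h'V^{-1}h)^{1/2}\le(q\,h'M_1h)^{1/2}+C\varepsilon\kappa\sqrt q$$
for all unit $h$. Squaring and using part (c),
$$V^{-1}\preceq q(M_1+C\varepsilon M_0).$$
The matrix $(M_1+C\varepsilon M_0)/(1+C\varepsilon)$ is positive definite and belongs to $\mathcal M$. ∎

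**Part (b).** We first show that, uniformly over decoys $S$,
$$g_S\le2e^{(1-\varepsilon/2)\ell},\qquad\mathbb E[g_S\sigma_0]=(1-\varepsilon)v(S)+O_\varepsilon(\kappa\ell^{-1/4}).\tag{14}$$

By convexity, the eigenvalues $\lambda_k$ of $(1-\varepsilon)S+\varepsilon I$ satisfy $\sum D_k\le(1-\varepsilon)\ell$. Under $Q$, the variable $\log Z$ is a sum of independent terms of two types.

- If $\lambda_k\le\sqrt\ell$, the term has mean $D_k$ and variance $(\lambda_k-1)^2/2\le2\sqrt\ell D_k$, by (8).
- Otherwise it is distributed as $\log\cosh\{\mu_k(\mu_k+\zeta)\}-\mu_k^2/2$, with $\zeta\sim N(0,1)$. Its mean is at most $\mu_k^2/2+\mu_k=(1+o(1))D_k$. It is $\mu_k$-Lipschitz in $\zeta$, so its variance is at most $\mu_k^2\le CD_k$.

Chebyshev's inequality gives
$$Q\{\log Z>(1-\varepsilon/2)\ell\}\le C_\varepsilon\ell^{-1/2},\tag{15}$$
which proves the first claim in (14).

Under $Q$, the coordinates $u_k'\xi$ are independent and symmetric, with variances $\lambda_k$ and fourth moments at most $3\lambda_k^2$. Hence $\mathbb E_Q\sigma_0=(1-\varepsilon)v(S)$. By (1) and (8),
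$$\mathrm{Var}_Q(h'\sigma_0)\le C\|A_h\|^2\sum_k\lambda_k^2\le C(L+\ell^2)\le C\kappa^2 .$$
The weight $g_S$ produces $Q$ conditioned on the complement of the event in (15). Cauchy–Schwarz now gives the second claim in (14).

Next consider any design
$$M_2=\sum_i\pi_iv(S_i)v(S_i)'\succeq c\varepsilon\kappa^2I,$$
and run Algorithm 1 with it. By (14),
$$s\le2e^{-\varepsilon\ell/2}/L\le1,\qquad\tilde M:=\sum_i\pi_i\tilde v_i\tilde v_i'\succeq(1-\varepsilon)^3M_2 .$$
Let $Y_t=\tilde v_i$ when label $i$ is emitted, and $Y_t=0$ when no label is emitted. Algorithm 1 is the moment estimator based on $Y_t$. The derivative of $\mathbb E_\theta Y_t$ is $q\tilde M$.

To bound the long-run variance of $a'Y_t$, subtract its conditional mean given the process $y$. The differences are uncorrelated with each other and with the conditional means, and have variance at most $q\,a'\tilde Ma$. The conditional mean satisfies
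$$\Big(\sum_ia'\tilde v_i\,s_i(z_t)\Big)^2\le s(z_t)\sum_i(a'\tilde v_i)^2s_i(z_t).$$
By (G1), its long-run variance is at most $CL(\sup s)\,q\,a'\tilde Ma=o(1)\,q\,a'\tilde Ma$.

Thus $\Xi\preceq(1+o(1))q\tilde M$, and (G6) gives
$$V\preceq(1+C\varepsilon)(qM_2)^{-1}.\tag{16}$$
For a general $M$, apply this to $M_2=(1-\varepsilon)M+\varepsilon M_0$. Carathéodory's theorem represents $M_2$ with at most $d(d+1)/2+1$ decoys. ∎

### D Proof of Corollary 5.2

We compare support functions. After rescaling, they are uniformly Lipschitz by Lemma A.1.

**(a)** Put $\lambda^+=\max\{0,\lambda_{\max}(A_h)\}$. The decoys $I$ and $I+2\ell uu'$ with $|u|=1$ show that $\beta(h)\ge\ell\lambda^+$.

Conversely, $(1-\varepsilon)\lambda_k\le2D_k+C_\varepsilon$, so every decoy has $\mathrm{tr}S\le(2\ell+C_\varepsilon KL)/(1-\varepsilon)$. Since $h'v(S)\le\frac12\lambda^+\mathrm{tr}S+CL$, we obtain $\beta(h)/\ell=\lambda^++o(1)$ uniformly in $h$. Finally,
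$$\lambda_{\max}(A_h)=\max_{w\ne0}\frac{w'\dot\Sigma w}{w'\Sigma w}.$$

**(b)** By the spectral representation, this ratio is at most $\max_{\omega,a}h'v(\omega,a)$.

At $\omega\in\{0,\pi\}$ we may take $a$ real, because a complex $a$ gives a convex combination of the vectors for its real and imaginary parts. For $w=(\mathrm{Re}(ae^{i\omega k}))_{k\le L}$, summability of the autocovariances and their derivatives shows that the ratio converges to $h'v(\omega,a)$.

So $\mathcal V/\ell$ converges to the convex hull of $0$ and the vectors $v(\omega,a)$. Theorem 5.1(a) and matrix convexity of $v\mapsto vv'$ give the upper bound.

For attainment, use (16) with the decoys $I+2\ell uu'$, where $u$ is the unit vector proportional to $\Sigma^{1/2}w$, and let $\varepsilon\to0$ slowly. For such a decoy, $g_S$ depends only on $u'\xi_t\propto w'z_t$.

If $K=1$, then $1/f(\omega)=P(\cos\omega)$ for a polynomial $P$ of degree at most $p$, and $v=-\nabla_\theta P/P$. Both the entries of $M_\mu$ and the mass of $\mu$ are integrals of polynomials of degree at most $2p$ against $d\mu/P^2$. Gaussian quadrature reproduces them with at most $p+1$ nodes. This is de la Garza's argument [3].

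**(c)** As $t\to0$,
$$D(S_t)=(1+O(t))\,t^2\|A_h\|_F^2/4,\qquad h'v(S_t)=(1+O(t))\,t\|A_h\|_F^2/2 .$$
When $L/\ell\to\infty$, the solution of $D(S_t)=\ell$ tends to zero. By (6) and (9), $\beta(h)\sim(2L\ell\,h'\mathcal Ih)^{1/2}$.

So $\mathcal V/\sqrt{2L\ell}$ converges to $\{v:v'\mathcal I^{-1}v\le1\}$, which gives the stated limit of $\mathcal M$. By the arithmetic–geometric mean inequality, $\mathcal I/d$ maximizes the determinant over that limit. ∎

### E Proof of Theorem 5.3

**(a)** Perturb the covariance of $x_t$ in the direction $\Gamma^{1/2}A\Gamma^{1/2}$, with $A$ symmetric, keeping the rule fixed. For $u$ uniform on the unit sphere of $\mathbb R^m$,
$$\mathbb E[uu'(u'Au)]=\frac{2A+(\mathrm{tr}A)I}{m(m+2)} .$$
The mean of $\delta_t\zeta_t\zeta_t'/|\zeta_t|^2$ therefore has derivative
$$\frac q2\left\{\frac{\gamma\,(2A+(\mathrm{tr}A)I)}{m+2}-\frac{(\mathrm{tr}A)I}{m}\right\}.$$
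Since $\gamma\sim2\ell/m$, this linear map of $A$ has an inverse of norm $O(1/(q\ell))$. The statistic has second moment $q$, so its long-run covariance is $O(q)$ by (G1). Hence $\hat\Gamma$ has asymptotic covariance $O(1/(q\ell^2))$.

The pair $(\hat B,\hat\Gamma)$ is regular and jointly asymptotically normal, as in (G6). Linearizing (3),
$$\tilde B-B=P(\hat B-B)+\mathcal L(\hat\Gamma-\Gamma)+o_P(T^{-1/2}),\qquad P=I-\Pi'(\Pi\Gamma\Pi')^{-1}\Pi\Gamma,$$
where $\mathcal L$ is a fixed linear map.

The matrix $\Gamma^{1/2}P\Gamma^{-1/2}$ is an orthogonal projection of rank $K$. After standardization by $V_{LS}$, the first term therefore has as its covariance an orthogonal projection of rank $K^2$. The second term has covariance $O(1/\ell)$. So the square roots of the eigenvalues differ from those of the projection by $O(\ell^{-1/2})$. Taking the trace gives the factor $1/p$.

**(b)** The matrix $\Gamma$ is determined by $K(K+1)/2+(p-1)K^2$ autocovariances. The kernel of its derivative therefore has dimension at least $K^2$.

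For $h$ in this kernel, $h'\sigma_t=h'\eta_t$, and $\mathbb E[(h'\eta_t)^2\mid x_t]\le C(1+|x_t|^2)$. Proposition B.1 and (G3) give $h'V^{-1}h\le Cq\ell$.

The kernel projects injectively onto the $B$ coordinates, because $\Psi=\mathrm{Cov}(y_t)-B'\Gamma B$ and $\mathrm{Cov}(y_t)$ is a block of $\Gamma$. Also $h_B'V_B^{-1}h_B\le h'V^{-1}h$. Thus $V_B^{-1}\preceq Cq\ell I$ on a subspace of dimension at least $K^2$, and the min–max principle gives the claim.

**(c)** Apply the moment estimator of part (a) to $z_t$ in place of $x_t$. It estimates $\Sigma$ with covariance $O(1/(q\ell^2))$. The Yule–Walker formulas express $\theta$ as a smooth function of $\Sigma$. ∎

### F Proof of Theorem 5.4

Write the model as $\Phi(\mathsf B)y_t=e_t$, where $\mathsf B$ is the backshift operator and $\Phi(0)=I$. We use the univariate ARMA representation of each coordinate [20]. By Cramer's rule,
$$f_{jj}(\omega)=P_j(\cos\omega)/|\det\Phi(e^{-i\omega})|^2,\qquad\deg P_j\le(K-1)p .$$
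All the marginal spectra are therefore determined by
$$Kp+K\{(K-1)p+1\}=K^2p+K$$
smooth functions of $\theta$. Their differentials have a common kernel of dimension at least $K(K-1)/2$.

For $h$ in this kernel, every marginal score vanishes, so $\mathbb E[h'\sigma_0\mid z_0^{(j)}]=0$. Let $\zeta_j$ be the whitened version of $z_0^{(j)}$. Since $\mathbb Es_j\le q$, facts (G2) and (G3) give
$$\mathbb E[\delta_0(h'\sigma_0)^2]\le\sum_j\mathbb E[s_j(h'\sigma_0)^2]\le C\sum_j\mathbb E[s_j(L+|\zeta_j|^2)]\le Cq(L+\ell).$$
Proposition B.1 completes the proof. ∎
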